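\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A short consistency proof for truncated\\ Toeplitz Block LMIs, under corrected hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Vernerey, Riedinger and Daafouz states that the minimizer of the trace under an infinite-dimensional Toeplitz Block LMI, if unique and continuous in the entries, is approximated in operator norm by the solutions of banded and truncated problems. We give a short proof of this conclusion under two added conditions on the continuity hypothesis. It must extend to the banded approximations of the entries, and the entries must be able to absorb a small tightening of the LMI and a small change of state coordinates. Counterexamples show that neither condition can be dropped, so the theorem is false as printed. The proof compares two estimates of the cost, and needs neither weak compactness nor the coercivity assumption of the original. It covers the Lyapunov problem of a stable system and the LQR problem with a positive definite stabilizing solution, for constant positive definite weights and bounded, possibly discontinuous, periodic dynamics.
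\end{abstract}

\section{Introduction}
Harmonic modeling turns a periodic differential LMI into a constant inequality between infinite matrices, called a Toeplitz Block LMI (TBLMI). To minimize a trace under such a constraint, Vernerey, Riedinger and Daafouz \cite{VRD} keep $p$ harmonics of the entries and $q$ harmonics of the unknown, and truncate the inequality at order $m$. Their main result \cite[Thm.~5]{VRD} states that this finite problem recovers the minimizer in operator norm to any accuracy.

Their proof takes three successive limits, and three of its steps fail. The Fourier sums of a bounded function need not converge uniformly, contrary to \cite[Thm.~4.1)]{VRD}. A Fourier sum of a feasible point need not be feasible. Weak convergence together with convergence of the $L^2$ norms gives convergence in $L^2$, but not in operator norm. In fact the statement cannot be proved as printed, since it has counterexamples.

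We prove the same conclusion, for the same finite problems and in the same norm, after adding two conditions to the continuity hypothesis (Assumption~\ref{a2}). The argument is the following. Near the minimizer of the problem with banded entries, there is a feasible point with $q$ harmonics whose excess cost is $o(1/q)$. At a fixed distance from that minimizer, every such point has excess cost at least $c/q$. By convexity, the computed solutions cannot lie farther away. We use no operator factorization and no weak compactness. We also drop the coercivity assumption \cite[Assumption~2]{VRD}, and the uniqueness and continuity assumed there for the problems with a banded unknown.

The first estimate sharpens an argument of Ahmadi and El Khadir \cite[Sec.~3.1]{AEK}. They combine smoothing with strict feasibility to obtain convergence of optimal values for time-varying semidefinite programs, and show that strict feasibility cannot be omitted. The second adapts a classical idea: if a minimizer is stable under linear perturbations of the cost, then near-minimizers are controlled \cite{AR,DZ}. The limit in $m$ is taken by finite-dimensional compactness, as in \cite{VRD}. Trigonometric semidefinite approximations of periodic Riccati equations appear earlier in \cite{GSF}. Uniform convergence of the Fourier sums is made an explicit assumption in the later paper \cite[footnote~1]{GRD}. The robust control problems with several unknowns studied in \cite{VRD2} are outside our scope.

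Section II collects the tools and Section III states the problem and the hypotheses. The proof occupies Section IV. Section V contains the counterexamples and the control applications.

{\bf Notations:} Functions of time are $T$-periodic and, unless stated otherwise, real. We set $\omega=2\pi/T$ and $\langle f\rangle=\frac1T\int_{-T/2}^{T/2}f$. A prime denotes transposition, a star conjugate transposition, and $Id$ an identity matrix. The norm $\|X\|$ is the essential supremum of the spectral norm of $X(t)$. A function is \emph{$q$-banded} if it is a trigonometric polynomial of degree at most $q$, and $X_{b(p)}$ is the Fourier sum of $X$ of order $p$.

\section{Preliminaries}
\subsection{Toeplitz block matrices, truncation and trace}
The Toeplitz block matrix $\mathcal X=\mathcal T(X)$ of a bounded matrix function $X$ represents multiplication by $X$ in the Fourier basis. Hence $\mathcal T$ preserves sums and products, and the operator norm is $\|\mathcal X\|_{\ell^2}=\|X\|$. We therefore work with functions throughout. With $\mathcal N=Id\otimes\diag(\mathsf j\omega k,\ k\in\mathbb Z)$, the term $\mathcal N^*\mathcal P+\mathcal P\mathcal N$ of \cite{VRD} is $-\mathcal T(\dot P)$. The trace of $\mathcal P$, written here $\tr(P)$, is the mean of the matrix trace of $P(t)$.

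The truncation $\Pi_m(X)$ is the principal submatrix of $\mathcal X$ on the harmonics $|k|\le m$. For symmetric $X$, it is the matrix of the form $u\mapsto\langle u^*Xu\rangle$ on complex $m$-banded vector functions. Thus $X>0$ a.e. implies $\Pi_m(X)>0$. Since banded functions are dense in $L^2$,
\begin{equation}\label{pos}
X\ge0\ \text{a.e.}\iff \Pi_m(X)\ge0\ \text{for all }m.
\end{equation}

\subsection{Trigonometric polynomials}
We use two classical facts \cite[Chs.~4 and 7]{DL}. The first is Bernstein's inequality: $\|\dot f\|\le\omega q\|f\|$ for every scalar $q$-banded $f$. The second is that, for each $q\ge1$, there is an even, nonnegative, $q$-banded function $K_q$ (the Jackson kernel) with
\begin{equation}\label{jack}
\langle K_q\rangle=1,\quad \langle |s|^iK_q(s)\rangle=O(q^{-i}),\quad i=1,2.
\end{equation}
The convolution $(K_q*X)(t)=\langle K_q(\cdot)X(t-\cdot)\rangle$ is $q$-banded and has the same mean as $X$. It is positive definite if $X>0$ a.e., and it tends uniformly to $X$ if $X$ is continuous.

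\section{Motivations and problem formulation}
Let $A=(A_s)_{s\in\mathbb S}$ be a finite list of bounded matrix functions, called the entries. In the time domain, a TBLMI reads
\begin{equation}\label{lmi}
L(P;A)=\diag(\Gamma\otimes\dot P,\,0)+F(P,A)\le0 .
\end{equation}
Here $F$ acts pointwise in time, has symmetric values, and is affine in $P$ and polynomial in $A$. The constant symmetric matrix $\Gamma$ records the blocks in which $\mathcal N^*\mathcal P+\mathcal P\mathcal N$ occurs. This is how we read \cite[Assumption~1]{VRD}, and we also allow $\Gamma=0$. The motivating cases are the Lyapunov and LQR inequalities
\begin{gather}
\dot P+A'P+PA+Q\le0,\label{lyap}\\
-\begin{pmatrix}\dot P+A'P+PA+Q&PB\\ B'P&R\end{pmatrix}\le0,\label{lqr}
\end{gather}
where $A$ is the state matrix and the entries are $A,B,Q,R$.

A bounded symmetric $P$ is \emph{admissible} if $P>0$ a.e. and $L(P;A)$ is bounded and satisfies \eqref{lmi} a.e. When $\Gamma\ne0$, $P$ is required to be absolutely continuous, and it is then Lipschitz. The problems of \cite{VRD} are the following.
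\begin{itemize}
\item ${\bf COP}$: minimize $\tr(P)$ over the admissible $P$.
\item ${\bf COP}_p$: the same problem with entries $A_{b(p)}$.
\item ${\bf COP}_{p,q}$: the restriction of ${\bf COP}_p$ to $q$-banded $P$.
\item ${\bf COP}_{p,q,m}$: minimize $\tr(P)$ over the symmetric $q$-banded $P$ with $\Pi_m(P)>0$ and $\Pi_m(L(P;A_{b(p)}))\le0$.
\end{itemize}
Let $\hat P$ and $\hat P_p$ solve the first two. Let $\hat P_{p,q,m}$ be any solution of the last, whose existence is assumed as in \cite{VRD}. The conclusion of \cite[Thm.~5]{VRD} is
\begin{equation}\label{goal}
\forall\epsilon>0\ \ \exists p,q,m_0\ \ \forall m>m_0:\quad \|\hat P_{p,q,m}-\hat P\|<\epsilon .
\end{equation}
We keep the uniqueness and continuity hypothesis of \cite{VRD} for ${\bf COP}$ and ${\bf COP}_p$, in the following form.

\begin{assumption}\label{a1}
There is an open set $\mathcal U\subset L^\infty$ of entries, containing $A$ and $A_{b(p)}$ for all large $p$, such that ${\bf COP}$ with entries $\tilde A\in\mathcal U$ has a unique solution $\Phi(\tilde A)$. The map $\Phi$ is continuous on $\mathcal U$ for the norm $\|\cdot\|$.
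\end{assumption}

This hypothesis says little if few coefficients of the LMI are counted as entries, which motivates a definition.

\begin{definition}\label{comp}
The entries are \emph{complete} if, for every value $A$ of the entries, every $\delta\ge0$ and every Lipschitz $W=W'>0$, there are entries $\tilde A$ such that, for all $P$,
\begin{equation}\label{change}
L(WPW;\tilde A)\le0\iff L(P;A)\le-\delta\,Id,
\end{equation}
and if, for fixed $A$, $\|\tilde A-A\|\to0$ as
\[\delta+\|W-Id\|+\|\Gamma\|\,\|\dot W\|\to0 .\]
\end{definition}

\begin{assumption}\label{a2}
(a) Continuity extends to the banded entries, that is, $\|\Phi(A_{b(p)})-\Phi(A)\|\to0$. (b) The entries are complete.
\end{assumption}

Condition (a) is the use that \cite{VRD} makes of continuity. It follows from Assumption~\ref{a1} whenever the Fourier series of the entries converge uniformly.

Condition (b) holds whenever the entries are the coefficients of the LMI, that is, $F(P,A)=A_0+\sum_{i\le j}P_{ij}A_{ij}$. Indeed, multiply $L(P;A)+\delta\,Id$ on both sides by $\diag(Id\otimes W,Id)$ and put $X=WPW$. Since
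\[W\dot PW=\dot X-\dot WW^{-1}X-XW^{-1}\dot W,\]
the result has the same form in $X$, with nearby coefficients. The same computation proves (b) for \eqref{lyap} and \eqref{lqr}, with
\begin{gather*}
\tilde A=W^{-1}(AW-\dot W),\qquad \tilde B=W^{-1}B,\\
\tilde Q=W(Q\pm\delta\,Id)W,\qquad \tilde R=R-\delta\,Id,
\end{gather*}
where the sign is $+$ for \eqref{lyap} and $-$ for \eqref{lqr}.

\section{Main results}
We prove an upper and a lower bound on the cost of banded points, and then compare them. Throughout this section, Assumptions~\ref{a1} and \ref{a2}(b) hold and $p$ is fixed with $A_{b(p)}\in\mathcal U$. We write $L(P)=L(P;A_{b(p)})$, and admissibility refers to ${\bf COP}_p$. Constants may depend on $p$.

The solution $\hat P_p$ is continuous in time. Indeed, $\Phi$ commutes with small time shifts by uniqueness, so $\|\hat P_p(\cdot+s)-\hat P_p\|\to0$ as $s\to0$. Hence $\hat P_p$ is the uniform limit of its moving averages.

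\subsection{A banded point of nearly optimal cost}
\begin{theorem}\label{up}
Under Assumptions~\ref{a1} and \ref{a2}(b), there are admissible $q$-banded $Z_q$, defined for large $q$, such that
\[\|Z_q-\hat P_p\|\to0,\qquad \tr(Z_q)=\tr(\hat P_p)+o(1/q).\]
\end{theorem}
\begin{proof}
Take $W=Id$ and a small $\delta>0$ in \eqref{change}. Then $\tilde A\in\mathcal U$, and $S=\Phi(\tilde A)$ is admissible with $L(S)\le-\delta\,Id$.

The affine map $F_t=F(\cdot,A_{b(p)}(t))$ is smooth in $t$, and convolution commutes with differentiation. For admissible $X$, the value of $L(K_q*X)-K_q*L(X)$ at time $t$ is therefore
\begin{equation}\label{comm}
\frac1T\int_{-T/2}^{T/2}K_q(s)\,(F_t-F_{t-s})(X(t-s))\,ds .
\end{equation}
This is $O(1/q)$ by \eqref{jack}, so $L(K_q*S)\le-\frac\delta2Id$ for large $q$. For $X=\hat P_p$, continuity gives, uniformly in $t$,
\[(F_t-F_{t-s})(\hat P_p(t-s))=s\,\dot F_t(\hat P_p(t))+o(|s|).\]
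The first term is odd in $s$ and contributes nothing to \eqref{comm}. The second is bounded by $\eta|s|+C_\eta s^2$ for every $\eta>0$. By \eqref{jack}, $L(K_q*\hat P_p)\le e_q\,Id$ with $0\le e_q=o(1/q)$. Put
\[\lambda=2e_q/\delta,\qquad Z_q=K_q*\big((1-\lambda)\hat P_p+\lambda S\big).\]
For large $q$, we have $Z_q>0$ and $L(Z_q)\le(e_q-\lambda\delta/2)Id=0$. Finally, $Z_q\to\hat P_p$ uniformly and $\tr(Z_q-\hat P_p)=\lambda\tr(S-\hat P_p)$.
\end{proof}

\subsection{The cost of moving away from the solution}
\begin{theorem}\label{low}
Under Assumptions~\ref{a1} and \ref{a2}(b), for every $r>0$ there is $c>0$ with the following property. If $q\ge1$ and $P$ is $q$-banded with $P\ge0$, $L(P)\le0$ and $\|P-\hat P_p\|=r$, then
\[\tr(P)\ge\tr(\hat P_p)+c/q .\]
\end{theorem}
\begin{proof}
Choose a unit vector $x$ and a sign $\sigma$ such that $f=\sigma x'(P-\hat P_p)x$ equals $r$ at some time $t_0$. We claim that $f\ge r/2$ on an interval $I$ of length
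\[|I|=h/q\ \text{ if }\Gamma=0,\qquad |I|=h\ \text{ if }\Gamma\ne0,\]
where $h\in(0,T)$ does not depend on $P$ or $q$. Note that $\|P\|\le r+\|\hat P_p\|$. If $\Gamma=0$, the claim follows from Bernstein's inequality for $x'Px$ and the uniform continuity of $\hat P_p$. If $\Gamma$ has an eigenvalue $\gamma\ne0$, then $L(P)\le0$ bounds $\gamma x'\dot Px$ above by a constant. As $\hat P_p$ is Lipschitz, $\dot f$ has a uniform upper bound or a uniform lower bound. We take $I$ to the left of $t_0$ in the first case and to the right in the second.

We now use a change of coordinates to reward this deviation. Let $\varphi$ be the tent function of height one on $I$, so that $\langle\varphi\rangle=|I|/(2T)$ and $\|\dot\varphi\|=2/|I|$. For $0<\tau\le\frac12$, set
\[W=Id+\big(\sqrt{1-\tau\sigma\varphi}-1\big)xx' .\]
Then $W^2=Id-\tau\sigma\varphi\,xx'$ and
\begin{equation}\label{small}
\|W-Id\|+\|\Gamma\|\,\|\dot W\|\le\tau\,(1+2\|\Gamma\|/h).
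\end{equation}
Take $\tilde A$ from \eqref{change} with $\delta=0$. By \eqref{small} and the continuity of $\Phi$, we can fix $\tau$, independently of $P$ and $q$, so that $\tilde A\in\mathcal U$ and $Y=W^{-1}\Phi(\tilde A)W^{-1}$ satisfies $\|Y-\hat P_p\|\le r/4$.

By \eqref{change}, $Y$ is admissible and minimizes $\tr(WXW)$ over the admissible $X$. The choice $X=(P+Y)/2$ gives $\tr(W(P-Y)W)\ge0$. Since also $\tr(Y)\ge\tr(\hat P_p)$,
\begin{align*}
\tr(P-\hat P_p)\ge\tr(P-Y)&\ge\tau\langle\varphi\,\sigma x'(P-Y)x\rangle\\
&\ge\frac{\tau r}{4}\langle\varphi\rangle\ge\frac{\tau rh}{8Tq}.\qedhere
\end{align*}
\end{proof}

\subsection{Recovering the solution of {\bf COP}}
\begin{theorem}\label{main}
Consider a TBLMI \eqref{lmi} satisfying Assumptions~\ref{a1} and \ref{a2}(b). Let $A_{b(p)}\in\mathcal U$ and $r>0$. For every large enough $q$, there is $m_0$ such that
\[\|\hat P_{p,q,m}-\hat P_p\|<r\quad\text{for all }m>m_0 .\]
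If Assumption~\ref{a2}(a) also holds, then \eqref{goal} holds.
\end{theorem}
\begin{proof}
Take $c$ from Theorem~\ref{low}. By Theorem~\ref{up}, every large $q$ satisfies
\[\|Z_q-\hat P_p\|<r,\qquad \tr(Z_q)<\tr(\hat P_p)+c/q .\]
Fix such a $q$, and suppose that $\|\hat P_{p,q,m}-\hat P_p\|\ge r$ for infinitely many $m$. For these $m$, the segment from $Z_q$ to $\hat P_{p,q,m}$ contains a point $P_m$ with $\|P_m-\hat P_p\|=r$. Both endpoints are feasible for ${\bf COP}_{p,q,m}$, and the second is optimal. So $P_m$ is feasible for that problem and $\tr(P_m)\le\tr(Z_q)$.

The $P_m$ are bounded in a finite-dimensional space, so a subsequence converges to a $q$-banded $P$. For each $k$, the inequalities $\Pi_k(P_m)\ge0$ and $\Pi_k(L(P_m))\le0$ hold when $m\ge k$, and pass to the limit. By \eqref{pos}, $P\ge0$ and $L(P)\le0$. But $\|P-\hat P_p\|=r$ and $\tr(P)\le\tr(Z_q)$, which contradicts Theorem~\ref{low}.

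To obtain \eqref{goal}, choose $p$ with $\|\hat P_p-\hat P\|<\epsilon/2$ and take $r=\epsilon/2$.
\end{proof}

\begin{remark}\label{max}
Theorem~\ref{main} also holds when the trace is maximized. In the proofs, replace $\tr$ by $-\tr$, and replace $\tau$ by $-\tau$ in the definition of $W$.
\end{remark}

\section{Illustrative examples}
In the first two examples, $T=2\pi$. The hypotheses of \cite{VRD} on ${\bf COP}_{p,q,m}$ can only be meant for $m$ large relative to $q$, because otherwise the highest harmonics of $P$ enter no constraint.

\subsection{Condition (a) cannot be dropped}
Consider the scalar inequality $A-P\le0$ with $A(t)=3+\operatorname{sign}(\sin t)$. The entry is complete, with $\tilde A=W^2(A+\delta)$. The map $\Phi$ is the identity on the open set of entries with positive essential infimum. This set contains every $A_{b(p)}$, since the Fourier sums of the square wave are bounded by $2$. So Assumptions~\ref{a1} and \ref{a2}(b) hold. However, $\hat P=A$ is at distance at least $1$ from every continuous function, and \eqref{goal} fails.

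\subsection{Condition (b) cannot be dropped}
Let $P=3\,Id+X$ be of size $2$, with the single entry $a(t)=\cos t$ and the constraints
\begin{gather*}
\dot X_{11}=(a-2)X_{11}+X_{22},\qquad \dot X_{12}=-X_{12},\\
\dot X_{22}=0,\qquad X_{22}\ge-1 .
\end{gather*}
Writing the equations as two opposite matrix inequalities gives the form \eqref{lmi} with $\Gamma=\diag(1,-1)$.

For any entry with $\|a\|<3/2$, the equation $\dot y=(a-2)y+1$ has the unique periodic solution
\[y(t)=\int_{-\infty}^te^{\int_s^t(a-2)}\,ds\in(0,2),\]
which depends continuously on $a$. The admissible points are $X=\alpha\diag(y,1)$ with $\alpha\ge-1$, so $\hat P=3\,Id-\diag(y,1)$. Assumption~\ref{a1} holds, and so does Assumption~\ref{a2}(a), since $\cos t$ is banded.

Now let $p,q\ge1$, let $a$ be close to $\cos t$, and let $X$ be a $q$-banded solution of the equations with entry $a_{b(p)}$. Then $X_{12}=0$ and $X_{22}$ is constant. If $X_{11}\ne0$, the term $a_{b(p)}X_{11}$ has higher degree than all the others in the first equation, which is impossible. Hence $X=0$. For $2m\ge p+q$, the truncated equations are equivalent to the full ones. Thus $3\,Id$ is the only feasible point of ${\bf COP}_{p,q}$ and of ${\bf COP}_{p,q,m}$.

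All the feasibility, uniqueness, continuity and coercivity hypotheses of \cite{VRD} are therefore satisfied. Yet $\|\hat P_{p,q,m}-\hat P\|\ge1$ whenever $2m\ge p+q$, which disproves \cite[Thm.~5]{VRD} as printed.

\subsection{Lyapunov and LQR problems}
Let $A$ and $B$ be bounded, and let $Q$ and $R$ be constant and positive definite. Completeness was checked in Section III. We verify the other hypotheses using only the $L^2$ convergence of Fourier sums. Recall that, by Gronwall's inequality, the transition matrix of a linear system depends continuously on its coefficients in $L^1$, uniformly on bounded time intervals.

For \eqref{lyap}, suppose that $\dot z=Az$ is exponentially stable, with transition matrix $\Psi$. Integration along trajectories shows that every admissible $P$ dominates
\[\hat P(t)=\int_t^\infty\Psi(s,t)'Q\Psi(s,t)\,ds,\]
which is itself admissible. Stability persists under small $L^1$ changes of $A$, with locally uniform decay. The formula thus remains valid, and is continuous, for nearby entries $(A,Q)$ in the $L^1\times L^\infty$ norm. This gives Assumptions~\ref{a1} and \ref{a2}(a).

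For \eqref{lqr}, the trace is maximized. Suppose that the periodic Riccati equation
\[\dot P+A'P+PA+Q-PBR^{-1}B'P=0\]
has a positive definite stabilizing solution $\hat P$, and put $G=R^{-1}B'\hat P$. Let $P$ be admissible and $\dot z=(A-BG)z$. Testing \eqref{lqr} on $(z,-Gz)$ shows that $z'(\hat P-P)z$ is nonincreasing. It tends to zero, so $P\le\hat P$, and $\hat P$ is the unique maximizer.

The graph of $\hat P(t)$ is the stable subspace of the Hamiltonian system with matrix
\[\begin{pmatrix}A&-BR^{-1}B'\\-Q&-A'\end{pmatrix}.\]
Its multipliers are those of $A-BG$ and their inverses, so none lies on the unit circle. A small $L^1$ change of $A$, $BR^{-1}B'$ and $Q$ therefore moves this Lagrangian subspace only slightly, uniformly in $t$. It remains the graph of a nearby positive definite stabilizing solution. Both banding and small $L^\infty$ perturbations of the entries produce such changes, which gives Assumptions~\ref{a1} and \ref{a2}(a).

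By Theorem~\ref{main} and Remark~\ref{max}, \eqref{goal} holds for both problems, even when $A$ and $B$ are discontinuous.

\section{Conclusion}
The scheme of \cite{VRD} converges in operator norm when the solution is unique and continuous in a complete list of entries, and this continuity extends to their banded approximations. Neither of the two added conditions can be omitted. Under them, convergence reduces to comparing an excess cost $o(1/q)$, obtained by smoothing, with an excess cost $c/q$, forced by a change of coordinates.

\begin{thebibliography}{9}
\bibitem{VRD} F. Vernerey, P. Riedinger and J. Daafouz, ``On solving infinite-dimensional Toeplitz Block LMIs,'' arXiv:2303.08465, 2023.
\bibitem{AEK} A. A. Ahmadi and B. El Khadir, ``Time-varying semidefinite programs,'' arXiv:1808.03994, 2018.
\bibitem{AR} E. Asplund and R. T. Rockafellar, ``Gradients of convex functions,'' \emph{Trans. Amer. Math. Soc.}, vol.~139, 1969.
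\bibitem{DZ} A. L. Dontchev and T. Zolezzi, \emph{Well-Posed Optimization Problems}, Lecture Notes in Mathematics 1543, Springer, 1993.
\bibitem{GSF} S. V. Gusev, A. S. Shiriaev and L. B. Freidovich, ``SDP-based approximation of stabilising solutions for periodic matrix Riccati differential equations,'' \emph{Int. J. Control}, vol.~89, 2016.
\bibitem{GRD} M. Grosso, P. Riedinger and J. Daafouz, ``The PhasorArray Toolbox for harmonic analysis and control design,'' arXiv:2510.21294, 2025.
\bibitem{VRD2} F. Vernerey, P. Riedinger and J. Daafouz, ``A TBLMI framework for harmonic robust control,'' \emph{IEEE Trans. Automat. Control}, vol.~70, no.~4, pp.~2537--2551, 2025.
\bibitem{DL} R. A. DeVore and G. G. Lorentz, \emph{Constructive Approximation}, Springer, 1993.
\end{thebibliography}
\end{document}
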